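# Block Directed Markov Random Fields without Frustration Are Nearly Undirected

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Block Directed Markov Random Field (BDMRF) differs from the undirected mixed MRF with the same weights only through its block normalizers. Each normalizer can couple all the parents of a block, however sparse the graph. We ask when these terms can be replaced by short-range undirected interactions. Suppose that the blocks with parents have finite-valued sufficient statistics and no frustrated cycles. We construct an MRF with interactions of radius $r+1$ whose log-density is everywhere within $W/r$ of that of the BDMRF, where $W$ is the total weight of the edges inside those blocks. This holds on every graph and for all parameter values, with no correlation decay assumption. The rate is optimal. The sign condition is also sharp: every frustrated sign pattern admits bounded-degree BDMRFs for which cliques of linear size still leave a linear error. The main step shows that the log-partition function of an attractive pairwise model with arbitrary external fields is local. As a by-product, the Bethe approximation for such models has error $O(W/\text{girth})$.

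## 1 Introduction

### 1.1 Motivation

Suppose that mutations $X$ and expression levels $Y$ are measured on the same tumors, and that their dependencies are described by a sparse set of pairwise weights. Yang et al. [1] compare two ways of turning these weights into a joint distribution. A *mixed MRF* is normalized once. A *BDMRF* is normalized block by block, first for $X$ and then for $Y$ given $X$. When both exist,

$$\log \mathbb P_{\rm BDMRF}[x,y]=\log \mathbb P_{\rm MRF}[x,y]-A(x)+\text{const},\tag{1}$$

where $A(x)$ is the log-partition function of the conditional distribution of $Y$.

In general, $A(x)$ involves all parents of a connected block jointly. An exact undirected description may therefore need a clique containing a constant fraction of the nodes, even when all degrees are bounded. Nevertheless, in the simulations of [1, Section 5.3], an undirected estimator does well on block directed data. This raises a question about the two model classes themselves:

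> *Can the block normalizers be replaced by undirected interactions of bounded range, at a small cost per node that does not depend on the size of the graph?*

On a lattice the answer is easy, since one can cut each block into boxes. On an expander, cutting into small pieces destroys a constant fraction of the edges. Strong interactions also create long-range order, and the parents can then select among competing phases. We show that the answer is nonetheless yes on all graphs, provided that the signs of the weights within blocks are consistent. We also show that no other sign pattern suffices.

### 1.2 Background and Related Work

#### 1.2.1 Quenched and Annealed Models

In statistical physics, the two models in (1) are the quenched and annealed versions of a system in a random field. Approximating the first by adding finite-range terms in $x$ to the second is Morita's method [2, 3]. On $\mathbb Z^d$, Külske showed that the quenched joint law can fail to be Gibbsian [4], although it has a potential that converges almost surely [5]. Our results give a uniform and optimal convergence rate for Morita's method on arbitrary finite graphs.

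#### 1.2.2 Locality of Log-Partition Functions

On sparse graphs that cannot be cut into small pieces, local approximations of the log-partition function are known in several regimes:

- weak interactions or correlation decay [6, 7];
- strong random fields [8];
- ferromagnetic Ising models whose fields all have one sign [9, 10];
- homogeneous two-spin models on regular, locally tree-like bipartite graphs [11].

These do not cover a BDMRF, whose parents create fields of arbitrary sizes and signs. With such fields, approximating the ferromagnetic partition function to small relative error is equivalent to approximately counting independent sets in bipartite graphs [12]. The closest general result we know is Ruozzi's theorem that the Bethe approximation is a lower bound for binary attractive models [13]. We know of no earlier two-sided local approximation for arbitrary graphs, couplings and fields.

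#### 1.2.3 Sources of the Method

The proof combines three known tools:

- Hazan and Jaakkola [14] express a log-partition function as the value of a sequential decision problem with Gumbel noise.
- Supermodular maximization has an exact concave relaxation [15, 16].
- The primal-dual method of Chambolle and Pock [17] converges at rate $1/r$. We use the proximal-point form of its analysis [18].

Our observation is that the relaxation remains exact for *sequential* decisions, and that $r$ primal-dual steps on it see only a ball of radius $r$. Related ideas appear in the transport proofs of the four functions theorem [19, 20], in optimization over adapted policies [21], and in local algorithms for linear programs [22].

### 1.3 Summary & Organization

Section 2 proves locality for a single attractive block. Section 3 applies it to the joint distribution and to the node-conditional distributions of a BDMRF. Section 4 shows that neither the rate nor the sign condition can be improved. The proofs are in the Appendix.

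## 2 The Log-Partition Function of an Attractive Block

### 2.1 Model Specification

Let $G=(U,E)$ be a finite graph. Each node $s$ has a finite set of values $\mathcal B_s\subset[0,1]$ and an arbitrary potential $\psi_s:\mathcal B_s\to\mathbb R$. Each edge has a weight $J_{st}>0$. We call the model

$$H(y)=\sum_{s\in U}\psi_s(y_s)+\sum_{st\in E}J_{st}\,y_sy_t,\qquad A=\log\sum_y e^{H(y)},\qquad \mu(y)=e^{H(y)-A}\tag{2}$$

*attractive*. Write $W=\sum_{st\in E}J_{st}$ for the total weight and $D_s=\sum_tJ_{st}$ for the weighted degree. Let $N_r(s)$ be the ball of radius $r$ around $s$.

### 2.2 Locality

**Theorem 1.** *For every attractive model and every integer $r\ge1$, the following hold.*

**(a)** *There are numbers $\phi_s$ such that*

$$0\le A-\sum_{s\in U}\phi_s\le \frac Wr .$$

*Each $\phi_s$ depends only on the rooted weighted graph induced on $N_r(s)$, with node labels $(\mathcal B_t,\psi_t,D_t)$. The rule is the same for all graphs and is continuous in the potentials.*

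**(b)** *There is a random vector $\widehat Y$ with $\mathrm{KL}(\mathrm{law}(\widehat Y)\,\|\,\mu)\le W/r$. Each $\widehat Y_s$ is a function of the potentials in $N_{r-1}(s)$, of independent noise variables attached to the nodes of that ball, and of one uniform variable shared by all nodes.*

The error does not depend on the potentials, the degrees or the number of values. Independence from the potentials is what we need for BDMRFs, since the parents enter through them. When the degrees and the sizes of the value sets are bounded, each $\phi_s$ is an explicit integral whose dimension does not grow with the graph.

### 2.3 Comparison to the Bethe Approximation

The Bethe approximation $A_{\rm Bethe}$ is the maximum, over locally consistent node and edge marginals $\tau$, of

$$\sum_s\big(\mathbb E_{\tau_s}\psi_s+\mathrm{Ent}(\tau_s)\big)+\sum_{st\in E}\big(J_{st}\,\mathbb E_{\tau_{st}}[y_sy_t]-I(\tau_{st})\big),$$

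where $\mathrm{Ent}$ is entropy and $I$ is mutual information.

**Corollary 1.** **(a)** *An attractive model on a graph of girth $g\ge4$ satisfies*

$$|A-A_{\rm Bethe}|\le \frac{W}{\lfloor g/2\rfloor-1}.$$

**(b)** *Let $G_n=(U_n,E_n)$ have bounded degrees and converge locally, meaning that for each radius the law of the ball around a uniform node converges. For the ferromagnetic Ising model with any fixed coupling and i.i.d. integrable fields, $\mathbb E A/|U_n|$ converges. Given the coupling and the field distribution, the limit depends only on the local limit of the graphs.*

Part (a) complements Ruozzi's inequality. On graphs of large girth and bounded weighted degree, his lower bound is asymptotically exact per node, at every temperature and for all fields.

## 3 Undirected Approximation of BDMRFs

### 3.1 Model Specification

Let the $p$ nodes be divided into ordered blocks $V_1,\dots,V_m$. Undirected edges $E_i$ lie within $V_i$, and arrows point to later blocks. Node $s$ has base measure $\nu_s$, sufficient statistic $B_s=B_s(x_s)$ and parent set $\mathrm{PA}(s)$. The pairwise BDMRF of [1] has density

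$$\mathbb P[x]=\prod_{i=1}^m\exp\Big\{\sum_{s\in V_i}\eta_s(x)B_s+\sum_{st\in E_i}\theta_{st}B_sB_t-A_i(x)\Big\},\qquad \eta_s(x)=\theta_s+\sum_{t\in \mathrm{PA}(s)}\theta_{st}B_t,\tag{3}$$

with respect to $\prod_s\nu_s$. Here $A_i$ normalizes the $i$th factor, and is assumed finite.

A *child block* is a block with at least one incoming arrow. In child blocks we assume that $\nu_s$ is finite and that $B_s$ takes finitely many values, each with positive mass. We rescale these values to lie in $[0,1]$. This covers binary, binomial and truncated Poisson nodes, and the sub-linear Poisson nodes of [23], in any mixture. Blocks without parents are unrestricted.

A cycle of undirected edges is *frustrated* if it has an odd number of negative weights. A block is *balanced* if it has no frustrated cycle. Equivalently, replacing $B_s$ by $1-B_s$ at some of its nodes makes all its undirected weights positive [24]. Define

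- $W$, the sum of $|\theta_{st}|$ over the undirected edges of the child blocks;
- $F$, the least total absolute weight of edges whose deletion makes all child blocks balanced.

An *MRF of radius $R$* is a positive density whose logarithm is a sum of functions, each depending only on a ball of radius $R$ in the undirected skeleton. We compare densities by

$$D_\infty(\mathbb P,\mathbb Q)=\sup_x\big|\log \mathbb P[x]-\log\mathbb Q[x]\big|,$$

which dominates the Kullback–Leibler divergence in both directions.

### 3.2 Joint Distribution

**Theorem 2.** *For every BDMRF as above and every $r\ge1$, there is an MRF $\mathbb Q_r$ of radius $r+1$ with*

$$D_\infty(\mathbb P,\mathbb Q_r)\le \frac Wr+F .$$

*It is obtained from (3) by replacing the normalizer of each child block by a sum of local terms and then normalizing once.*

Suppose that the child blocks are balanced and that the degrees and weights are bounded. Then cliques of a size independent of $p$ reproduce the log-likelihood of every configuration to any prescribed accuracy per node. The directed weights, the intercepts and the number of blocks do not enter the bound.

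### 3.3 Node-Conditional Distributions

Undirected estimators regress each node on all the others. It is therefore natural to ask whether these conditional distributions are local too. This does not follow from Theorem 2, and the examples in [4] show that it can fail at particular configurations. We prove it on average, after a small random shift of the intercepts.

For this result, assume that every node has a finite base measure and a statistic in $[0,1]$. Assume also that the child blocks are balanced, and written so that their undirected weights are positive. Let $\omega=\max_s\sum_t|\theta_{st}|$, where the sum includes all edges and arrows at $s$. For $h\in\mathbb R^m$, let $\mathbb P_h$ be the model with $h_i$ added to every intercept in $V_i$.

**Theorem 3.** *Let $h_1,\dots,h_m$ be independent and uniform on $[-\ell/2,\ell/2]$. For each $r\ge1$ there are conditional distributions $q_{t,h}(\cdot\mid x_{-t})$, depending only on the nodes within distance $r+1$ of $t$, such that*

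$$\mathbb E_h\,\mathbb E_{X\sim\mathbb P_h}\ \frac1p\sum_{t}\big\|\mathbb P_h[X_t\in\cdot\mid X_{-t}]-q_{t,h}(\cdot\mid X_{-t})\big\|_{\rm TV}\le \omega e^{2\omega}\sqrt{\frac{2\omega}{\ell r}} .$$

Thus, for most shifts, most nodes have an approximate Markov blanket of bounded radius, although their exact blankets may have linear size.

### 3.4 Examples

**Gaussian parents and Ising children.** Let $X$ be any Gaussian MRF, and let $Y$ given $X$ be a ferromagnetic Ising model. The fields $\eta_s(X)$ are unbounded and take both signs. Theorem 2 still gives the error $W/r$ simultaneously for all real $x$.

**Mutations and expression levels.** The case study in [1] uses Ising parents and a sub-linear Poisson child block. For such a model the error is at most $W/r+F$. The part of this bound that does not vanish with the radius is the weight that must be deleted to make the signs among expression levels consistent.

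**Untruncated Poisson children.** A Poisson block has nonpositive weights, so it is balanced exactly when its graph is bipartite. Suppose that such a block has $n$ nodes and that $e^{\eta_s(x)}\le\Lambda$ for all $s$ and $x$. Put $\epsilon_R=\Pr[\mathrm{Poisson}(\Lambda)>R]$.

Given the parents and any other nodes of the block, each count is a mixture of Poisson variables with means at most $\Lambda$. Truncating all counts at $R$ therefore lowers the normalizer by at most $-n\log(1-\epsilon_R)$. Applying Theorem 1 to the statistics $y_s/R$ gives the total error

$$\frac{R^2}{r}\sum_{st}|\theta_{st}|-n\log(1-\epsilon_R).$$

For bounded weighted degrees and $R$ of order $\log(2r)$, this is $O(n\log^2(2r)/r)$.

## 4 Lower Bounds

### 4.1 The Rate

**Theorem 4.** *For every $r\ge1$ there are arbitrarily large two-block Ising BDMRFs, with degrees at most four and all edge weights equal to one positive absolute constant, such that every MRF $\mathbb Q$ of radius $r+1$ satisfies*

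$$D_\infty(\mathbb P,\mathbb Q)\ge \frac{W}{64\,r}.$$

The examples are strips of the square lattice. Up to a constant, then, no graph is worse for balanced models than the two-dimensional lattice.

### 4.2 The Sign Condition

With mixed data, one often knows the sign of an interaction from the types of its endpoints. A *sign pattern* $S$ is a finite graph of types, with loops allowed and a sign on each edge. A block *follows* $S$ if its nodes can be assigned types so that each undirected edge maps to an edge of $S$ with the same sign.

If every closed walk in $S$ has positive sign product, then every block following $S$ is balanced, and Theorem 2 applies with $F=0$. Otherwise we call $S$ frustrated.

An MRF has *order $k$* if its log-density is a sum of functions of at most $k$ variables each. These variables may lie anywhere in the graph.

**Theorem 5.** *For every frustrated sign pattern $S$, there are $c>0$ and arbitrarily large two-block Ising BDMRFs with the following properties. Their degrees and parameters are bounded, and their child block follows $S$. Every MRF $\mathbb Q$ of order at most $cp$ satisfies*

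**(a)** $D_\infty(\mathbb P,\mathbb Q)\ge cp$;

**(b)** $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge cp$, *if $\mathbb Q$ and $\mathbb P$ have the same conditional distribution of the child block given the parents.*

For two blocks, the approximations in Theorem 2 do preserve this conditional distribution. Theorems 2 and 5 therefore give a dichotomy over sign patterns: Morita's method either converges uniformly at rate $1/r$, or can fail even with cliques of linear size.

## 5 Discussion

Normalizing block by block creates dependencies of unlimited range. In balanced blocks, all but $O(1/r)$ per node of their contribution to the log-likelihood can be captured within distance $r$, when weighted degrees are bounded. With frustration, a linear part of that contribution can escape every interaction of sublinear order.

Our guarantees are per node. They do not imply closeness in total variation, nor that a pairwise undirected fit recovers the skeleton. We do not know whether the random shift in Theorem 3 can be removed. It is also open whether Theorem 5(b) holds without its restriction on the conditional distribution, and whether $1/r$ is the optimal rate in Kullback–Leibler divergence.

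## 6 Appendix

### 6.1 Proof of Theorem 1

**Step 1: a sequential decision problem.** Order the nodes. Let $\gamma_s(b)$, for $s\in U$ and $b\in\mathcal B_s$, be independent Gumbel variables of unit scale and mean zero. Recall that

$$\mathbb E\max_b\{c_b+\gamma_s(b)\}=\log\sum_be^{c_b},$$

and that the maximizer equals $b$ with probability proportional to $e^{c_b}$.

Let $\mathcal F_s$ be the $\sigma$-field generated by the $\gamma_t$ with $t\le s$. A *policy* is a random vector $Y$ such that each $Y_s\in\mathcal B_s$ is $\mathcal F_s$-measurable. Its value is

$$\mathcal V(Y)=\mathbb E\Big[H(Y)+\sum_s\gamma_s(Y_s)\Big].$$

Let $q_s$ be the conditional law of $Y_s$ given $Y_{<s}$. Since $\gamma_s$ is independent of $Y_{<s}$,

$$\mathbb E[\gamma_s(Y_s)+\log q_s(Y_s)]\le\mathbb E\max_b\{\gamma_s(b)+\log q_s(b)\}=0 .$$

Summing over $s$ gives

$$\mathcal V(Y)\le \mathbb EH(Y)+\mathrm{Ent}(Y)=A-\mathrm{KL}(\mathrm{law}(Y)\,\|\,\mu).\tag{4}$$

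The policy $Y^*_s=\arg\max_b\{\gamma_s(b)+\log\mu(y_s=b\mid Y^*_{<s})\}$ has law $\mu$ and gives equality. Hence $\max_Y\mathcal V(Y)=\mathcal V(Y^*)=A$, as in [14].

**Step 2: an exact concave relaxation.** All integrals below are over $[0,1]$. Identify a probability vector $\pi$ on $\mathcal B_s$ with its survival function $v(a)=\pi(\{b:b>a\})$. These functions form a compact convex finite-dimensional set $\mathcal K_s\subset L^2[0,1]$. On it, define the random affine function

$$g_s(v)=\sum_b\pi(b)\big(\psi_s(b)+\gamma_s(b)\big).$$

A *relaxed policy* $u$ has $\mathcal F_s$-measurable coordinates $u_s\in\mathcal K_s$. Its value is

$$\mathcal R(u)=\mathbb E\Big[\sum_sg_s(u_s)+\sum_{st\in E}J_{st}\iint\min\{u_s(a),u_t(b)\}\,da\,db\Big].$$

On point masses, $\mathcal R$ agrees with $\mathcal V$.

For $\xi\in(0,1)$, put $Y^\xi_s=\int\mathbf 1\{u_s(a)>\xi\}\,da$. For each $\xi$ this is a policy. For fixed $u$ and uniform $\xi$, the variable $Y_s^\xi$ has survival function $u_s$, and

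$$\int Y^\xi_sY^\xi_t\,d\xi=\iint\min\{u_s(a),u_t(b)\}\,da\,db .$$

Consequently,

$$\mathcal R(u)=\int\mathcal V(Y^\xi)\,d\xi\le A,\tag{5}$$

with equality for the relaxed policy $u^*$ corresponding to $Y^*$.

At an isolated node, the point mass at the maximizer of $\psi_s+\gamma_s$ is optimal and incurs no error. We use it at such nodes and assume from now on that all $D_s>0$.

**Step 3: a saddle-point form.** Orient the edges arbitrarily. A *dual variable* $z$ consists of random functions $z_{st}:[0,1]^2\to[-\frac12,\frac12]$, with no adaptedness requirement. For the reversed orientation, set $z_{ts}(b,a)=-z_{st}(a,b)$. Use the Hilbert norms and the operator

$$\|u\|^2=\mathbb E\sum_sD_s\!\int u_s^2,\qquad \|z\|^2=\mathbb E\sum_{st\in E}J_{st}\!\iint z_{st}^2,\qquad (Ku)_{st}(a,b)=u_s(a)-u_t(b).$$

Then $\|Ku\|^2\le2\|u\|^2$. We have $\min\{\alpha,\beta\}=\frac{\alpha+\beta}2+\min_{|z|\le1/2}z(\alpha-\beta)$. Since the weights are positive, it follows that $\mathcal R(u)=\min_zL(u,z)$, where

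$$L(u,z)=\mathbb E\sum_s\Big[g_s(u_s)+\frac{D_s}2\int u_s\Big]+\langle z,Ku\rangle .$$

The function $L$ is affine in each argument.

**Step 4: the iteration.** Start from $u^0_s\equiv\frac12$, which need not lie in $\mathcal K_s$, and from $z^0=0$. For $k=0,\dots,r-1$, set

$$\begin{aligned}
c^k_s(a)&=\sum_tJ_{st}\,\mathbb E\Big[\int z^k_{st}(a,b)\,db\ \Big|\ \mathcal F_s\Big],\\
u^{k+1}_s&=\arg\max_{v\in\mathcal K_s}\Big\{g_s(v)+\int\Big(\frac{D_s}2+c_s^k\Big)v-\frac{D_s}2\int(v-u^k_s)^2\Big\},\\
z^{k+1}&=\mathrm{clip}_{[-1/2,\,1/2]}\Big(z^k-\tfrac12K(2u^{k+1}-u^k)\Big).
\end{aligned}\tag{6}$$

All iterates are step functions on fixed finite partitions. The maximizer is unique and depends continuously on its inputs, so $u^{k+1}$ is a relaxed policy.

Write $\Delta u=u^{k+1}-u^k$ and $\Delta z=z^{k+1}-z^k$. Fix any relaxed policy $u$ and any dual variable $z$. Taking expectations in the first-order conditions for (6) gives

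$$\begin{aligned}
L(u,z^k)-L(u^{k+1},z^k)&\le\langle\Delta u,\,u-u^{k+1}\rangle,\\
\langle z^{k+1}-z,\,K(u^{k+1}+\Delta u)\rangle&\le2\langle\Delta z,\,z-z^{k+1}\rangle .
\end{aligned}\tag{7}$$

In the first line, the conditional expectation in $c_s^k$ disappears because $u_s-u_s^{k+1}$ is $\mathcal F_s$-measurable.

For pairs $w=(u,z)$ and $w'=(u',z')$, define the symmetric form

$$M(w,w')=\langle u,u'\rangle+2\langle z,z'\rangle+\langle z,Ku'\rangle+\langle z',Ku\rangle,\qquad |w|_M^2=M(w,w).$$

The bound on $K$ gives $0\le|w|_M^2\le2\|u\|^2+4\|z\|^2$. Adding the inequalities in (7) and rearranging, we obtain

$$\begin{aligned}
L(u,z^{k+1})-L(u^{k+1},z)&\le M(w^{k+1}-w^k,\,w-w^{k+1})\\
&\le\tfrac12|w-w^k|_M^2-\tfrac12|w-w^{k+1}|_M^2 .
\end{aligned}$$

Now $\|u-u^0\|^2\le\frac14\sum_sD_s=W/2$ and $\|z\|^2\le W/4$, so $|w-w^0|_M^2\le2W$. Let $\bar u$ and $\bar z$ be the averages of iterates $1,\dots,r$. Summing over $k$ yields

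$$L(u,\bar z)-L(\bar u,z)\le W/r .$$

Take $u=u^*$, and let $z$ minimize $L(\bar u,\cdot)$. Since $L(u^*,\bar z)\ge\mathcal R(u^*)=A$, we conclude with (5) that

$$A-W/r\le\mathcal R(\bar u)\le A.\tag{8}$$

**Step 5: locality.** The noise variables are independent. Conditioning on $\mathcal F_s$ therefore only integrates out later noise variables, and introduces no dependence on new nodes. By induction in (6), $u^k_s$ depends only on the weights, labels, noise and relative order in $N_{k-1}(s)$. Likewise, $z^k_{st}$ depends only on those in $N_{k-1}(s)\cup N_{k-1}(t)$. Hence

$$\phi_s=\mathbb E\Big[g_s(\bar u_s)+\frac12\sum_tJ_{st}\iint\min\{\bar u_s(a),\bar u_t(b)\}\,da\,db\Big]\tag{9}$$

depends only on the ordered labeled ball $N_r(s)$. It is continuous in the potentials by dominated convergence, and $\sum_s\phi_s=\mathcal R(\bar u)$.

Average (9) over a uniformly random order of $U$. This preserves (8), and the induced order on each ball is uniform. This proves (a).

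For (b), fix any order and let $\widehat Y=Y^\xi$ be the rounding of $\bar u$, with $\xi$ uniform and independent of the noise. By (4), (5), (8) and convexity of the divergence,

$$\mathrm{KL}(\mathrm{law}(\widehat Y)\,\|\,\mu)\le\int\big(A-\mathcal V(Y^\xi)\big)\,d\xi\le W/r.\qquad\square$$

### 6.2 Proof of Corollary 1

(a) We use Vontobel's theorem [25]:

$$A_{\rm Bethe}=\limsup_{k\to\infty}\frac1k\log\mathbb E\,e^{A(\tilde G)},$$

where $\tilde G$ is a uniformly random $k$-fold cover of $G$, carrying the lifted weights and potentials.

Let $r=\lfloor g/2\rfloor-1$ and $\Phi=\sum_s\phi_s$. Since $g>2r+1$, the covering map is an isomorphism on every induced ball of radius $r$, and it preserves the labels. The local sum for $\tilde G$ is therefore $k\Phi$, and its total weight is $kW$.

By Theorem 1, both $A$ and $A(\tilde G)/k$ lie in $[\Phi,\Phi+W/r]$ for every cover. Hence so does $A_{\rm Bethe}$.

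(b) By (9), $\phi_s$ is integrable over the fields. Its mean depends only on the isomorphism class of $N_{r+1}(s)$, and there are finitely many such classes. Thus $\mathbb E\sum_s\phi_s/|U_n|$ converges to a number $c_r$ determined by the local limit. Every limit point of $\mathbb EA/|U_n|$ is within $O(1/r)$ of $c_r$. Let $r\to\infty$. $\square$

### 6.3 Proof of Theorem 2

Delete edges of total absolute weight $F$ so that the child blocks become balanced, and call the resulting normalizers $A_i'$. Each deleted term lies between $\min\{0,\theta_{st}\}$ and $\max\{0,\theta_{st}\}$. Hence the sum of $A_i-A_i'$ over child blocks lies in an interval of length $F$ that does not depend on $x$.

For fixed parents, the statistics of a child block follow a pairwise model with potentials $\eta_s(x)b+\log\nu_s(B_s=b)$. Replacing suitable statistics by $1-B_s$ puts this model in the form (2). The potential at $s$ still depends on $x$ only through $\eta_s(x)$.

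Theorem 1 gives functions $\Phi_i(x)=\sum_{s\in V_i}\phi_s(x)$ with $0\le\sum_i(A_i'-\Phi_i)\le W/r$. Each $\phi_s$ involves only parents of nodes within distance $r$ of $s$.

Let $\rho=\sum_i(A_i-\Phi_i)$ and $\mathbb Q_r=\mathbb P\,e^{\rho}/\mathbb E_{\mathbb P}e^{\rho}$. This is an MRF of radius $r+1$. The function $\rho$ takes values in an interval of length $W/r+F$, and $\log\mathbb E_{\mathbb P}e^\rho$ lies in the same interval. The bound follows. $\square$

### 6.4 Proof of Theorem 3

We may assume that $\omega>0$.

**Step 1: the local policy is close to the optimal one.** Fix a child block with $n$ nodes and a configuration of its parents. Its total undirected weight is at most $\omega n/2$. Let $A(h)$ be its normalizer as a function of its own shift $h$. Construct $Y^*$ and $\widehat Y$ at shift $h$ from the same noise, and put $e_s=\mathbb E|Y^*_s-\widehat Y_s|$.

For each $\xi$, the coordinatewise maximum $Y^+$ and minimum $Y^-$ of $Y^*$ and $Y^\xi$ are policies. The function $y_sy_t$ is supermodular, and the sum of the single-node terms is unchanged. Therefore

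$$\mathcal V(Y^+)+\mathcal V(Y^-)\ge\mathcal V(Y^*)+\mathcal V(Y^\xi).$$

For $\delta>0$, inequality (4) at the shifts $h\pm\delta$ gives

$$\mathcal V(Y^\pm)\pm\delta\,\mathbb E\sum_sY_s^\pm\le A(h\pm\delta).$$

Add these two bounds, average over $\xi$, and use (5) and (8):

$$\delta\sum_se_s\le\frac{\omega n}{2r}+A(h+\delta)+A(h-\delta)-2A(h).$$

The second difference equals $\int_{\mathbb R}(\delta-|v|)_+A''(h+v)\,dv$. Since $A$ is convex and $0\le A'\le n$, it is nonnegative and its integral over $h\in\mathbb R$ is at most $\delta^2n$. Choosing $\delta^2=\omega\ell/(2r)$, we get

$$\mathbb E_h\sum_se_s\le\frac{\omega n}{2r\delta}+\frac{\delta n}{\ell}=n\sqrt{\frac{2\omega}{\ell r}}.\tag{10}$$

The law of a block's parents does not depend on that block's shift. We may therefore also average (10) over the parents and the other shifts.

**Step 2: node-conditionals.** Fix $x$ and a node $t$. Let $\pi_t$ be $\nu_t$ tilted by the shifted intercept of $t$ and normalized. Let $C_i$ be the set of children of $t$ in $V_i$. As a function of the state $a$ of $t$, the conditional density with respect to $\pi_t$ is proportional to the exponential of

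$$B_t(a)\sum_{s\sim t}\theta_{st}B_s(x_s)-\sum_i\log\mathbb E\exp\Big\{\big(B_t(a)-B_t(x_t)\big)\sum_{s\in C_i}\theta_{st}Y^*_s\Big\}.\tag{11}$$

Here $s\sim t$ denotes adjacency in the skeleton, and each $Y^*$ is constructed at the configuration $x$.

Replace $Y^*$ by $\widehat Y$ in (11), and call the resulting distribution $\hat q_t(\cdot\mid x)$. It depends only on coordinates within distance $r+1$ of $t$.

For each $i$, the two inner exponents lie in a common interval of length at most $\omega$. The replacement thus changes (11) by at most $e^\omega\sum_{s:\,t\to s}|\theta_{st}|e_s$, uniformly in $a$. A uniform change of at most $\epsilon$ in an unnormalized log-density changes the distribution by at most $\epsilon$ in total variation. Summed over $t$, the errors are at most $\omega e^\omega\sum_se_s$.

It remains to remove the dependence of $\hat q_t$ on $x_t$. Put

$$q_{t,h}(\cdot\mid x_{-t})=\int\hat q_t(\cdot\mid a,x_{-t})\,\pi_t(da).$$

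The derivative of (11) in $B_t(a)$ has absolute value at most $\omega$, because each neighbor contributes $\theta_{st}$ times a number in $[-1,1]$. Hence $\pi_t\le e^\omega\,\mathbb P_h[X_t\in\cdot\mid x_{-t}]$. By convexity of total variation, passing from $\hat q_t$ to $q_{t,h}$ multiplies the expected error by at most $e^\omega$. Summing (10) over the child blocks completes the proof. $\square$

### 6.5 Proof of Theorem 4

Let $L=2r+2$ and $n\ge L$. The child block is a grid of $\pm1$ spins with $L$ rows and $n$ columns. Each spin in the top or bottom row has its own parent, and the parents are independent uniform signs. All fields are zero, and every edge and arrow has coupling $2$. On the $[0,1]$ scale the weights equal $8$, so $W\le16Ln\le64rn$.

Let $A_{\alpha\beta}$ be the normalizer when all top parents equal $\alpha$ and all bottom parents equal $\beta$. We use Peierls' argument. Under the condition $(+,-)$, the disagreeing edges separate the top parents from the bottom parents. By planar duality, they include the edges crossed by some self-avoiding dual path from left to right. Such a path has length $k\ge n$, and there are at most $(L+1)3^{k-1}$ paths of length $k$.

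For a fixed path, flipping all spins below it, including the bottom parents, is an injection into the $(+,+)$ configurations. It multiplies the weight by $e^{4k}$. Using $n+1\le2^n$ and $6<e^2$, we obtain

$$e^{A_{+-}-A_{++}}\le(L+1)\sum_{k\ge n}3^{k-1}e^{-4k}\le(n+1)(3e^{-4})^n\le e^{-2n}.$$

By symmetry, $A_{++}+A_{--}-A_{+-}-A_{-+}\ge4n$.

Fix the child spins, and take this alternating sum over the four parent configurations. For $\log\mathbb P$ it has absolute value at least $4n$, since all terms other than the normalizer are affine in the parents. For $\log\mathbb Q$ it vanishes: top and bottom parents are at distance at least $2r+3$, so no ball of radius $r+1$ contains both kinds. Hence $D_\infty(\mathbb P,\mathbb Q)\ge n\ge W/(64r)$. $\square$

### 6.6 Proof of Theorem 5

We use sparse parity constraints, a standard obstruction to local relaxations (see [27]).

**Step 1: the model.** Gallager's theorem [26] gives $\delta>0$ and, for arbitrarily large $N$, a binary $(N/8)\times N$ matrix with the following properties. It has three ones in each column and 24 in each row, and any set of at most $\delta N$ columns is linearly independent over $\mathbb F_2$.

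Let $T_j$ be the support of column $j$, and let $\mathcal C\subset\{0,1\}^N$ be the row space. Under the uniform distribution on $\mathcal C$, any set of at most $\delta N$ coordinates is uniformly distributed.

The parents $x_1,\dots,x_N$ are independent uniform bits. The child block consists of bits $y_1,\dots,y_{N/8}$ and $z_j,z_j'$ for $j\le N$, with conditional weight

$$\exp\Big\{-16\sum_{j=1}^N\Big(x_j+\sum_{i\in T_j}y_i-2z_j-2z_j'\Big)^2\Big\}.$$

Expanding the squares gives a model of the form (3), with bounded degrees and parameters. Let $\tilde A(x)$ be the logarithm of the total weight. For any fixed child configuration,

$$\log\mathbb P=(\text{an affine function of }x)-\tilde A(x).\tag{12}$$

**Step 2: imposing the sign pattern.** Choose a closed walk in $S$ with negative sign product, and give every existing child node its starting type. Write the child variables as $\pm1$ spins.

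Replace each undirected edge, of coupling $\kappa$, by a path. The path follows the walk twice if $\kappa>0$ and three times if $\kappa<0$. Give the new spins zero fields. If the path has $k$ edges, choose their couplings $\kappa_1,\dots,\kappa_k$ with the signs of the walk and with $\tanh|\kappa_j|=(\tanh|\kappa|)^{1/k}$.

Since $\prod_j\tanh\kappa_j=\tanh\kappa$, summing out the new spins restores the original edge up to a constant factor. The new block follows $S$, and (12) still holds. Its degrees and parameters are bounded, and $p\le C_SN$ for a constant $C_S$.

**Step 3: the gap.** Let $\mathbb E_{\mathcal C}$ and $\mathbb E_0$ denote uniform averages over $\mathcal C$ and over $\{0,1\}^N$.

If $x\in\mathcal C$, some child configuration makes every square vanish, so $\tilde A(x)\ge0$. For general $x$, each violated parity makes its square at least one. Hence

$$\tilde A(x)\le\tfrac{17}8N\log2-16\,\mathrm{dist}(x,\mathcal C),$$

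where $\mathrm{dist}$ is Hamming distance. Since $|\mathcal C|\le2^{N/8}$, the sub-Gaussian maximal inequality gives

$$\mathbb E_0\,\mathrm{dist}(x,\mathcal C)\ge\frac N2-\sqrt{\frac N2\log|\mathcal C|}\ge\frac N4 .$$

It follows that $\mathbb E_{\mathcal C}\tilde A-\mathbb E_0\tilde A\ge\frac52N$.

Let $\mathbb Q$ have order at most $\delta N$. Fix a child configuration and put $\rho(x)=\log\mathbb Q-\log\mathbb P$. By (12), $\rho-\tilde A$ is a sum of functions of at most $\delta N$ coordinates, so its two averages agree. Therefore

$$\mathbb E_{\mathcal C}\,\rho-\mathbb E_0\,\rho\ge\tfrac52N .$$

This gives $\sup_x|\rho(x)|\ge N$.

If the conditional distributions of the child block agree, then $\rho(x)=\log(2^N\mathbb Q[x])\le N\log2$, where $\mathbb Q[x]$ is the marginal probability of the parents. In that case,

$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=-\mathbb E_0\,\rho\ge\big(\tfrac52-\log2\big)N\ge N .$$

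Both claims follow with $c=\min\{\delta,1\}/C_S$. $\square$
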